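\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\core}{\operatorname{Core}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Which Model Explanations Admit Differential Privacy?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An explanation of a black-box model can leak both the data the model was trained on and the data used to explain it. We determine exactly when this can be prevented, for every explanation language whose fidelity is judged pass/fail. Let $r$ be the worst-case number of counterexamples needed to reach a correct explanation by trial and error. If $r$ is finite, then every training and explanation pipeline, however unstable, can be made $(\epsilon,\delta)$-differentially private while keeping everything it reports that survives the deletion of $O(r2^r\epsilon^{-1}\log(1/\delta))$ individuals. This exponential bound is optimal up to the factor $r$. Moreover, the optimal explanation loss on $m$ individuals can be attained privately up to $O_r(\log(m/\delta)/(\epsilon m))$. If $r$ is infinite, both tasks are impossible for every finite $\epsilon$, unless $\delta$ is large enough to expose an individual outright. In the language of learning theory, learnability from proper equivalence queries implies private learnability for every $0/1$ loss, although ordinary online learnability does not. The main tool is a rule that selects explanations independently of the order in which evidence arrives, and is revised fewer than $2^{r+1}$ times.
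\end{abstract}

\section{Introduction}

Lenders, hospitals and insurers rely on models whose decisions cannot be read off their parameters, and they are increasingly expected to explain those decisions. The usual explanation is a simple surrogate, such as a linear rule, fitted to the model near a point of interest \cite{lime}. It is computed from two sensitive sources: the \emph{training dataset}, through the model, and the \emph{explanation dataset} on which the surrogate is fitted. Explanations are by now a well documented target of privacy attacks \cite{ssz,sok}.

Patel, Shokri and Zick \cite{psz} gave differentially private (DP) algorithms for one kind of explanation, norm-bounded linear functions under squared loss. These protect the explanation dataset. For the training data of an arbitrary learner, their privacy bound grows with the size of the explanation dataset, and they identify unstable training procedures as the obstacle. They leave two questions. How can \emph{both} datasets be protected while the explanation stays accurate? And is the tension between privacy and explanation quality universal, as they expect a general theory to show, or can other kinds of explanation escape it?

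\subsection{Our Contributions}

We answer both questions for all explanations that either do or do not account for each given fact. We make no assumption on the model, the training algorithm, the labels, or the family of explanations. The answer depends on one parameter. An explainer proposes explanations, and an auditor replies to each with a fact it fails to account for, subject to some explanation accounting for all the replies. The \emph{conflict rank} $r$ is the number of replies the auditor can force.

\emph{Finite rank suffices to protect both datasets.} Any pipeline that trains a model and explains it can be replaced by a private one. The new pipeline outputs an explanation of the same kind, and keeps every fact that the old one reports no matter which $\lambda$ individuals are deleted (Theorem~\ref{thm:wrapper}). Here $\lambda=O(h2^r\epsilon^{-1}\log(1/\delta))$, where $h\le r+1$ is a Helly number. We also give a private explainer whose loss is within $O_r(\log(m/\delta)/(\epsilon m))$ of the best possible (Theorem~\ref{thm:explainer}).

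\emph{The exponential cost is necessary.} There are languages with $h\le2$ that require $\lambda=\Omega(2^r\epsilon^{-1}\log(1/\delta))$, matching the upper bound up to a universal constant (Theorem~\ref{thm:exp}).

\emph{Infinite rank rules out both tasks}, for any amount of data and any finite $\epsilon$ (Theorem~\ref{thm:lower}). In two or more dimensions, this applies to linear surrogates of essentially every classifier that is not already linear (Corollary~\ref{cor:linear}).

The upper bounds rest on a new combinatorial fact (Theorem~\ref{thm:canonical}). If the explainer's optimal proposal is repeatedly fed back to it as evidence, the process reaches a fixed point. This fixed point changes fewer than $2^{r+1}$ times as the evidence grows.

Our results are information-theoretic: the algorithms are not efficient. Real-valued losses, including the squared loss of \cite{psz}, are outside their scope.

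\subsection{Related Work}

For binary classification, private and online learnability coincide \cite{albmm}, and the sample complexity is now well understood \cite{ggkm,my,ds}. For partial concepts and infinite label sets, private learnability still implies online learnability \cite{fhmst}, but the converse was recently refuted \cite{sep}. We show that the converse holds for all $0/1$ losses once the online learner is deterministic and \emph{proper}, that is, a learner from equivalence queries \cite{angluin}. No uniform convergence is needed, and the VC dimension may be infinite. Properness is intrinsic to explanation, since an improper explainer could return the model itself. Without privacy, our loss minimization task is the problem of estimating the maximum \cite{emx}, and is closely related to distillation \cite{boix}.

Privacy wrappers for black-box programs were studied in \cite{kl,lrss}. For a real-valued program with finite range, Linder et al.\ \cite{lrss} release a value between the least and greatest outputs obtainable by $\lambda$ deletions. This is our guarantee for the language whose facts are ``$y\ge t$'' and ``$y\le t$'', and for that language their $\lambda$ is much smaller than our general bound. We characterize all languages for which such a guarantee is possible.

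We borrow several tools. The proposal $\Gamma$ below is a one-sided form of Littlestone's standard optimal algorithm \cite{littlestone}. Interleaved chains appear in \cite{ggkm}, and our chain~\eqref{eq:wrapchain} adapts the monotonization of \cite{lrss}. Lemma~\ref{lem:select} is a standard sparse form of the exponential mechanism \cite{mt,bns}. Theorem~\ref{thm:lower} adapts the interior point and Ramsey arguments of \cite{bnsv,albmm,fhmst}. The graph in Theorem~\ref{thm:exp} is a homology cover, as used in coarse geometry \cite{ags}.

\section{Problem Statement}

\begin{table}[t]
\centering
\caption{Notation}\label{tab:notation}
\begin{tabular}{rl}
\toprule
Notation & Description\\
\midrule
$\cU$, $\cG$ & set of facts, explanation language\\
$\cX$, $\cT$ & explanation dataset, input of a pipeline\\
$m$ & number of individuals\\
$\cL$, $\cE$ & loss, approximation loss\\
$\lambda$ & deletion budget\\
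$r$, $h$ & conflict rank, Helly number\\
$\Gamma(F)$, $c(F)$ & optimal proposal and canonical explanation for $F$\\
$\Psi(F)$, $H=2^{r+1}$ & potential of $F$, bound on its number of values\\
\bottomrule
\end{tabular}
\end{table}

A black-box model $f$ is trained on sensitive data and explained with the help of further sensitive data. The two datasets may overlap. Table~\ref{tab:notation} collects our notation.

\subsection{Model Explanations}

We describe an explanation by what it gets right. Fix a set $\cU$ of \emph{facts}. An \emph{explanation language} is a nonempty, publicly known family $\cG$ of subsets of $\cU$.

A typical fact is a labeled point $(\vec x,y)$. A surrogate $s$ is then identified with the set of facts satisfying $s(\vec x)=y$, or $|s(\vec x)-y|\le\tau$. To study one public model we take $\cU=\{(\vec x,f(\vec x))\}$. When the model is itself sensitive we take all labeled points. A fact may also be a statement such as ``feature 7 is cited as a reason''.

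A set $F\subseteq\cU$ is \emph{consistent} if each of its finite subsets lies in some $g\in\cG$. A \emph{conflict} is a finite set that is not consistent. We assume that every consistent set lies in a member of $\cG$. This is automatic if $\cU$ or $\cG$ is finite. Otherwise it can be arranged by adding the maximal consistent sets to $\cG$, which changes neither the conflicts nor the optimal loss on any dataset. Our lower bounds allow the output to be any consistent set, so they do not need the assumption.

\subsection{Evaluation Metrics}

A dataset is a tuple of $m$ records, one per individual. A record may be blank. Two datasets are \emph{neighbors} if they differ in one position. A mechanism $M$ is $(\epsilon,\delta)$-DP \cite{dr} if for all neighbors $\cT,\cT'$ and all events $S$,
\[
\Pr[M(\cT)\in S]\le e^{\epsilon}\Pr[M(\cT')\in S]+\delta .
\]
Except in Section~\ref{sec:lower} and its proofs, we take $0<\epsilon\le1$ and $0<\delta\le 1/2$. We consider two tasks.

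\paragraph{Explainers.} In an explanation dataset $\cX$, individual $i$ holds a finite set of facts $U_i$ and a weight $w_i\in[0,1]$. A blank record is $(\emptyset,0)$. For a local explanation at a point $\vec z$, one takes $U_i=\{(\vec x_i,f(\vec x_i))\}$ and lets $w_i$ decrease with $\|\vec x_i-\vec z\|$. Larger sets model people who contribute several data points. We say that $g$ \emph{serves} $i$ if $U_i\subseteq g$. The loss and the approximation loss are
\[
\cL(g,\cX)=\frac1m\sum_{i=1}^m w_i\,\mathbf 1[U_i\not\subseteq g],
\qquad
\cE(g,\cX)=\cL(g,\cX)-\min_{g^*\in\cG}\cL(g^*,\cX).
\]
An \emph{explainer} is a mechanism that maps $\cX$ to a member of $\cG$.

\paragraph{Wrappers.} Now let each record of $\cT$ contain everything its owner contributes to training or to explanation. A \emph{pipeline} is an arbitrary map $A$ from datasets to $\cG$. For instance, it may train a network and run LIME on it, with its random seed fixed in advance. Write $\cT_{-R}$ for $\cT$ with the records in $R\subseteq[m]$ blanked, and put
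\[
\core_\lambda(A,\cT)=\bigcap_{|R|\le\lambda}A(\cT_{-R}).
\]
These are the facts that the pipeline reports and that no $\lambda$ individuals can remove by withdrawing. A \emph{wrapper for $A$ with budget $\lambda$} is a mechanism with outputs in $\cG$ that, on every $\cT$, outputs a superset of $\core_\lambda(A,\cT)$ with probability at least $2/3$.

\subsection{The Conflict Rank}

A \emph{conflict tree} of depth $d$ is a rooted tree with all leaves at depth $d$. Each internal node carries a conflict $C$ and has one outgoing edge for each fact of $C$. The tree is \emph{compatible with $F$} if, for every leaf, $F$ together with the facts on the path to that leaf is consistent. Let $\rk(F)$ be the supremum of the depths of trees compatible with $F$, and $\rk(F)=-1$ if $F$ is inconsistent. Clearly $\rk(F)\ge\rk(F')$ when $F\subseteq F'$. The \emph{conflict rank} of $\cG$ is $r=\rk(\emptyset)$.

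An auditor who walks down a conflict tree can refute one proposal per level, because no explanation contains a conflict. Lemma~\ref{lem:gamma} gives a matching strategy for the explainer. So $r$ is the value of the game in the introduction.

The \emph{Helly number} $h$ is the least positive integer that bounds the size of all minimal conflicts, or $\infty$ if there is none. A set is consistent if all its subsets of size at most $h$ are. Placing the same minimal conflict $C$ at every node gives a compatible tree of depth $|C|-1$, so $h\le r+1$.

Here are some examples. Lists of at most $k$ reasons from an infinite vocabulary have rank $k$. Exact linear formulas $y=\phi^\top\vec x$ over $\R^n$ have rank at most $n$. Prototype explanations, ``within distance $\rho$ of $w$'' in a tree-shaped taxonomy, have rank $O(\log\rho)$, by the argument of Appendix~\ref{app:exp}. For a last example, take a new fact $t_S$ for each finite $S\subseteq\mathbb N$. The language consisting of $\mathbb N$ and the sets $S\cup\{t_S\}$ has rank $1$ and infinite VC dimension.

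\begin{theorem}[Characterization]\label{thm:main}
For every language and every $\epsilon\in(0,1]$, the following are equivalent.
\begin{enumerate}
\item[(i)] The conflict rank is finite.
\item[(ii)] There are $(\epsilon,m^{-2})$-DP explainers whose worst-case expected approximation loss tends to $0$ as $m\to\infty$.
\item[(iii)] For some $\lambda\ge3$, every pipeline has an $(\epsilon,\lambda^{-2})$-DP wrapper with budget $\lambda$.
\end{enumerate}
If $h<\infty$, the equivalence persists when (ii) is restricted to one fact per individual.
\end{theorem}
\begin{proof}
Theorems~\ref{thm:explainer} and~\ref{thm:wrapper} show that (i) implies (ii) and (iii). Theorem~\ref{thm:lower} gives the converses.
\end{proof}

By Helly's theorem, $h\le n+2$ for linear classifiers on $\R^n$ and for linear regression with a tolerance.

\section{A Basic Mechanism: Canonical Explanations}\label{sec:basic}

Throughout Sections~\ref{sec:basic}--\ref{sec:training} the rank is finite. The trial-and-error strategy is far from private, since its output is determined by the few individuals who supplied counterexamples. We need a rule that depends only on the \emph{set} of facts seen, and that rarely changes as this set grows.

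\subsection{Iterating the Optimal Proposal}

For a consistent set $F$, define
\[
\Gamma(F)=\{u\in\cU:\ \rk(F\cup\{u\})=\rk(F)\}.
\]

\begin{lemma}[Order Reversal]\label{lem:gamma}
Let $F\subseteq F'$ be consistent.
\begin{enumerate}
\item[(a)] $\Gamma(F)$ is consistent and contains $F$.
\item[(b)] If $\rk(F)=\rk(F')$, then $\Gamma(F')\subseteq\Gamma(F)$.
\end{enumerate}
\end{lemma}
\begin{proof} See Appendix~\ref{app:canonical}. \end{proof}

An explainer who has seen $F$ can thus propose an explanation containing $\Gamma(F)$, and every counterexample lowers the rank. The set $\Gamma(F)$ is not yet canonical, because it may keep shrinking while $F$ grows at constant rank. However, it is consistent, so we can apply $\Gamma$ to it again. By (b), each application reverses an inclusion between sets of equal rank. At a fixed point both inclusions hold, and the two sets are equal.

\begin{theorem}[Canonical Explanations]\label{thm:canonical}
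Let $c(F)=\Gamma^{r+1}(F)$, a consistent superset of $F$, and let $H=2^{r+1}$. There is a map $\Psi$ from consistent sets to $\{1,\dots,H\}$ such that for all consistent $F\subseteq F'$,
\[
\Psi(F)\le\Psi(F'),\qquad\text{and}\qquad \Psi(F)=\Psi(F')\ \Longrightarrow\ c(F)=c(F').
\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:canonical}. \end{proof}

This is where properness matters. The prediction of an improper learner need not be consistent, so it cannot be fed back as evidence.

\subsection{Privacy Guarantees}

Call $(\Psi(F),c(F))$ the \emph{label} of $F$. A \emph{chain} $G$ is a sequence of consistent sets $G_0\subseteq\dots\subseteq G_L$. Let $n_G(a)$ be the number of indices $j$ such that $G_j$ has label $a$. Two chains are \emph{interleaved} if $G_j\subseteq G'_{j+1}$ and $G'_j\subseteq G_{j+1}$ for all $j<L$. Interleaved chains need not share any set, but they share their frequent labels.

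\begin{lemma}[Sensitivity of Label Counts]\label{lem:chain}
A chain has at most $H$ distinct labels. If $G$ and $G'$ are interleaved, then $|n_G(a)-n_{G'}(a)|\le2$ for every label $a$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:select}. \end{proof}

Both of our mechanisms turn label counts into scores and call Algorithm~\ref{alg:select}.

\begin{algorithm}[t]
\KwIn{finitely supported scores $q(a)\ge0$ on labels, sensitivity $\Delta$, parameter $\epsilon$}
Draw $a=(\psi,P)$ among the labels with $q(a)>0$, with probability proportional to $\exp(\epsilon q(a)/(2\Delta))$\;
\Return a member of $\cG$ containing $P$, chosen as a fixed function of $P$\;
\caption{Private Selection of a Label}\label{alg:select}
\end{algorithm}

\begin{lemma}[Private Selection]\label{lem:select}
Suppose that each score changes by at most $\Delta$ between neighbors. Suppose also that on every dataset at most $K$ labels have positive score, and
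\[
\sum_{a:\,q(a)>0}\exp\Big(\frac{\epsilon q(a)}{2\Delta}\Big)\ \ge\ \frac{4K}{\delta}.
\]
Then Algorithm~\ref{alg:select} is $(\epsilon,\delta)$-DP.
\end{lemma}
\begin{proof} See Appendix~\ref{app:select}. \end{proof}

\section{Protecting the Explanation Dataset}

We first treat $N$ individuals of weight one. For $Y\subseteq[N]$ put $U_Y=\bigcup_{i\in Y}U_i$. Call $Y$ a \emph{group} if $U_Y$ is consistent, and let $\OPT$ be the largest size of a group.

For a group $S$, run trial and error as follows. Start with $B=\emptyset$. While some $i\in S$ is not served by $\Gamma(U_B)$, add the least such $i$ to $B$. Call the final set $B(S)$, and let $\gamma(S)=\Gamma(U_{B(S)})$.

We obtain a chain by voting. Given a group $Y$, let $S\subseteq Y$ contain each member independently with probability $p=1/(3hL)$, and set
\begin{equation}\label{eq:votechain}
G_j(Y)=\big\{u\in\cU:\ \Pr\nolimits_S[u\notin\gamma(S)]\le(L+j)p\big\},\qquad j=0,\dots,L.
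\end{equation}
A dataset may have several large groups that conflict with each other. Algorithm~\ref{alg:explain} lets all of them compete.

\begin{algorithm}[t]
\KwIn{sets $U_1,\dots,U_N$, privacy parameters $\epsilon,\delta$}
$K\gets H(N+1)^r$ and $L\gets\lceil 12H\epsilon^{-1}\ln(4K/\delta)\rceil$\;
$q(a)\gets\max_Y\big[n_{G(Y)}(a)-2(\OPT-|Y|)\big]$, the maximum being over all groups $Y$\;
\Return the output of Algorithm~\ref{alg:select} on $q$ with $\Delta=6$\;
\caption{DP Model Explanation}\label{alg:explain}
\end{algorithm}

\begin{theorem}[Bounded Approximation Loss]\label{thm:explainer}
Every language of finite rank has an $(\epsilon,\delta)$-DP explainer whose output $g$ satisfies, on every weighted dataset and with probability one,
\[
\cE(g,\cX)\le\beta_m,\qquad\text{where}\quad
\beta_m=O\Big(\frac{h^2(r+1)^2\,2^r\log(m/\delta)}{\epsilon m}\Big).
\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:explainer}. \end{proof}

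Together with Theorem~\ref{thm:lower}, this leaves no intermediate rates. At $\delta=m^{-2}$, the best worst-case approximation loss is either $O(\log m/m)$ or tends to $1$.

\begin{corollary}[Equivalence Queries Imply Privacy]\label{cor:pac}
Let $\cU$ be countable and $r$ finite. On $m$ independent facts from any distribution $D$, the explainer outputs $g\in\cG$ with
\[
\E\,D(\cU\setminus g)\le e^\epsilon\Big(\inf_{g^*\in\cG}D(\cU\setminus g^*)+\beta_m\Big)+\delta .
\]
In particular, every class of functions between countable sets that is learnable with boundedly many proper equivalence queries is privately, properly and agnostically PAC learnable.
\end{corollary}
\begin{proof} See Appendix~\ref{app:explainer}. \end{proof}

\section{Protecting the Training Dataset}\label{sec:training}

We now know nothing about how the explanation depends on the data, except that we may rerun the pipeline on subsets. Define
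\begin{equation}\label{eq:wrapchain}
G_j(\cT)=\bigcup_{|R|\le j}\ \ \bigcap_{R'\supseteq R,\ |R'|\le\lambda}A(\cT_{-R'}),\qquad j=0,\dots,L .
\end{equation}
A fact lies in $G_j(\cT)$ if some $j$ deletions make it immune to the remaining ones. In particular, $G_0(\cT)$ is the core.

\begin{algorithm}[t]
\KwIn{pipeline $A$, dataset $\cT$, privacy parameters $\epsilon,\delta$}
$L\gets\lceil 4H\epsilon^{-1}\ln(4/\delta)\rceil$ and $\lambda\gets hL$\;
Compute the chain $G(\cT)$ of Equation~\eqref{eq:wrapchain}\;
\Return the output of Algorithm~\ref{alg:select} on $q=n_{G(\cT)}$ with $\Delta=2$\;
\caption{DP Wrapper for an Arbitrary Pipeline}\label{alg:wrap}
\end{algorithm}

\begin{theorem}[Privacy for Both Datasets]\label{thm:wrapper}
For every language of finite rank and every pipeline $A$, Algorithm~\ref{alg:wrap} is $(\epsilon,\delta)$-DP. With probability one its output contains $\core_\lambda(A,\cT)$, where
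\[
\lambda=h\Big\lceil\frac{2^{r+3}}{\epsilon}\ln\frac4\delta\Big\rceil .
\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:wrapper}. \end{proof}

The budget does not depend on the size of either dataset, on the model, or on the size of the language. For surrogate classifiers, the released surrogate agrees with the non-private one \emph{simultaneously on all inputs} whose label survives any $\lambda$ deletions. The pipeline's output as a whole may change with every deletion. In the unstable example of \cite{psz}, one training record flips every label. The wrapper remains private there, and gives up only the facts that so few records can overturn.

One might expect the factor $2^r$ to be an artifact, as the first bounds for private binary classification turned out to be \cite{albmm,ggkm,my}. It is not.

\begin{theorem}[The Exponential Budget Is Necessary]\label{thm:exp}
For every integer $r\ge2$ and all $\epsilon,\delta$, there is a finite language with rank at most $r$ and $h\le2$, and a pipeline, for which every $(\epsilon,\delta)$-DP wrapper has budget
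\[
\lambda\ \ge\ 2^{r-1}\Big\lfloor\frac1\epsilon\ln\Big(1+\frac{\epsilon}{2\delta}\Big)\Big\rfloor .
\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:exp}. \end{proof}

Suppose that $\delta\le\epsilon^2/16$. Among languages of rank at most $r$ with $h\le2$, the optimal worst-case budget is then $\Theta(2^r\epsilon^{-1}\log(1/\delta))$. Among all languages of rank at most $r$, it is determined up to a factor $O(r)$. The lower bound holds even for wrappers that know the pipeline completely.

\section{When Explanations Must Leak}\label{sec:lower}

In this section $\epsilon\ge0$ is any finite number and $\delta\ge0$.

\begin{theorem}[Infinite Rank]\label{thm:lower}
Suppose that $r=\infty$, and let $\eta>0$.
\begin{enumerate}
\item[(a)] For every $m$ and every $(\epsilon,\delta)$-DP explainer, there is a dataset with unit weights and optimal loss $0$ on which the probability of serving even one individual is at most $m\delta+\eta$.
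\item[(b)] For every $\lambda$ there is a pipeline such that every $(\epsilon,\delta)$-DP mechanism, on some dataset, outputs a superset of $\core_\lambda$ with probability at most $(\lambda+1)\delta+\eta$.
\item[(c)] Suppose there are arbitrarily deep trees compatible with $\emptyset$ whose conflicts have size at most $k$. This holds with $k=h$ if $h<\infty$. Then for every $m$ and every $(\epsilon,\delta)$-DP explainer, there is a dataset with one fact per individual and optimal loss $0$ on which the expected loss is at least $e^{-\epsilon}\big(\frac{1-m\delta}{2k}-\delta\big)-\eta$.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix~\ref{app:lower}. \end{proof}

The bound in (a) is attained by a mechanism that, with probability $m\delta\le1$, publishes the record of a random individual.

Since the rank can be computed for a single model, the theorem gives lower bounds that hold model by model. They hold even if the model is known to everybody.

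\begin{corollary}[Every Nonlinear Classifier Leaks]\label{cor:linear}
Let $\Omega\subseteq\R^n$ be open and convex, with $n\ge2$. Let $f:\Omega\to\{\pm1\}$ be locally constant on a dense open subset of $\Omega$. Then either $f$ agrees on that subset with a linear (possibly constant) classifier, or Theorem~\ref{thm:lower} applies, with $k=3$, to the language of linear classifiers on the facts $\{(\vec x,f(\vec x)):\vec x\in\Omega\}$.
\end{corollary}
\begin{proof} See Appendix~\ref{app:linear}. \end{proof}

\section{Broader Impact}

The choice of explanation language decides whether privacy is attainable, and for languages of finite rank, instability of the training algorithm is no obstacle. Two cautions apply. First, the facts that a wrapper may drop are those that depend on few people, so its errors can fall on small groups. Second, the results of Section~\ref{sec:lower} use data of unbounded precision. They show that guarantees for linear surrogates need an assumption such as a margin or a bounded number of digits. They do not contradict the guarantees of \cite{psz}, which concern a continuous loss over a bounded set.

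\section{Conclusions}

Pass/fail explanations can be made private exactly when boundedly many counterexamples suffice to find them. The same condition governs the explanation dataset and the training dataset. For the latter, the worst-case cost is exponential in the number of counterexamples.

Three questions remain open. We do not know whether the factor $2^r$ is needed in Theorem~\ref{thm:explainer}. We have not characterized private explainers when each individual holds a single fact and the Helly number is infinite. Finally, we do not know a combinatorial characterization for real-valued losses.

\appendix

\section{Proofs of Lemma~\ref{lem:gamma} and Theorem~\ref{thm:canonical}}\label{app:canonical}

\begin{proof}[Proof of Lemma~\ref{lem:gamma}]
(a) Clearly $F\subseteq\Gamma(F)$. Suppose that $\Gamma(F)$ contains a conflict $C$. For each $u\in C$, take a tree of depth $\rk(F)$ compatible with $F\cup\{u\}$. Join these trees under a root carrying $C$. The result has depth $\rk(F)+1$ and is compatible with $F$, a contradiction.

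(b) If $u\in\Gamma(F')$, then
\[
\rk(F)\ge\rk(F\cup\{u\})\ge\rk(F'\cup\{u\})=\rk(F')=\rk(F),
\]
so $u\in\Gamma(F)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:canonical}]
Put $F_i=\Gamma^i(F)$ and $r_i=\rk(F_i)$ for $i\ge0$. By Lemma~\ref{lem:gamma}(a), the sets $F_i$ are consistent and increasing, so $r\ge r_0\ge r_1\ge\dots\ge0$.

Suppose that $r_i=r_{i+1}$. Lemma~\ref{lem:gamma}(b), applied to $F_i\subseteq F_{i+1}$, gives $F_{i+2}\subseteq F_{i+1}$. Hence $F_{i+1}$ is a fixed point of $\Gamma$. The sequence $(r_i)$ therefore decreases strictly up to some index $i\le r$, and is constant from then on. This has two consequences. First, $F_i=c(F)$ for all $i\ge r+1$. Second, $(r_i)$ is determined by its set of values, so fewer than $H$ sequences occur.

Order the signed sequences
\[
\sigma(F)=(-r_0,\ r_1,\ -r_2,\ r_3,\ \dots)
\]
lexicographically, and let $\Psi(F)$ be the position of $\sigma(F)$ among those that occur.

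Let $F\subseteq F'$ be consistent, and define $F'_i$ and $r'_i$ likewise. By induction on $i$, using Lemma~\ref{lem:gamma}(b), if $r_j=r'_j$ for all $j<i$ then
\begin{equation}\label{eq:alternate}
F_i\subseteq F'_i\quad\text{for even }i,\qquad\qquad F_i\supseteq F'_i\quad\text{for odd }i .
\end{equation}
Suppose that the rank sequences first differ at index $i$. Then \eqref{eq:alternate} gives $r_i>r'_i$ if $i$ is even, and $r_i<r'_i$ if $i$ is odd. In both cases $\Psi(F)<\Psi(F')$.

If they never differ, then $\Psi(F)=\Psi(F')$, and \eqref{eq:alternate} holds for both $i=r+1$ and $i=r+2$. These two instances give opposite inclusions between $c(F)$ and $c(F')$, so $c(F)=c(F')$.
\end{proof}

\section{Proofs of Lemmas~\ref{lem:chain} and~\ref{lem:select}}\label{app:select}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Within a chain, the potential determines the label by Theorem~\ref{thm:canonical}. So there are at most $H$ labels.

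Suppose that $n_G(a)>0$, and let $i\le i'$ be the first and last indices at which $G$ has label $a$. For $i<j<i'$,
\[
G_i\subseteq G_{j-1}\subseteq G'_j\subseteq G_{j+1}\subseteq G_{i'} .
\]
The two ends have the same potential, so $G'_j$ has label $a$ by Theorem~\ref{thm:canonical}. Hence $n_{G'}(a)\ge i'-i-1\ge n_G(a)-2$. The reverse inequality is symmetric.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
Let $q,q'$ be the scores on two neighbors, and let $W$ be the union of their supports. Let $\nu,\nu'$ be the distributions on $W$ proportional to $e^{\epsilon q/(2\Delta)}$ and $e^{\epsilon q'/(2\Delta)}$. Both the weights and their sums differ by a factor of at most $e^{\epsilon/2}$, so $\nu\le e^\epsilon\nu'$.

The algorithm draws from $\mu$, which is $\nu$ conditioned on $q>0$. At most $K$ labels in $W$ have $q=0$, and each has weight $1$. The total weight is at least $4K/\delta$. So $\mu$ is within total variation distance $\delta/4$ of $\nu$, and likewise $\mu'$ of $\nu'$. For every set $S$ of labels,
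\[
\mu(S)\le e^\epsilon\nu'(S)+\delta/4\le e^\epsilon\mu'(S)+(1+e^\epsilon)\delta/4\le e^\epsilon\mu'(S)+\delta .
\]
The last line of the algorithm is post-processing.
\end{proof}

\section{Proofs of Theorem~\ref{thm:explainer} and Corollary~\ref{cor:pac}}\label{app:explainer}

Each step of trial and error lowers $\rk(U_B)$, which stays nonnegative. So $|B(S)|\le r$, and $\gamma(S)$ is a consistent set serving all of $S$. If $i\notin B(S)$, the runs on $S$ and on $S\setminus\{i\}$ are identical. Consequently,
\begin{equation}\label{eq:basis}
i\in S\ \text{ and }\ U_i\not\subseteq\gamma(S\setminus\{i\})\quad\Longrightarrow\quad i\in B(S).
\end{equation}

\begin{lemma}\label{lem:vote}
For every group $Y$:
\begin{enumerate}
\item[(a)] the sets \eqref{eq:votechain} form a chain;
\item[(b)] $G(Y)$ and $G(Y\setminus\{i\})$ are interleaved for every $i$;
\item[(c)] $G_0(Y)$ serves all but at most $9rh^2L$ members of $Y$.
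\end{enumerate}
\end{lemma}
\begin{proof}
(a) The sets increase with $j$. Any $h$ facts of $G_L(Y)$ all lie in $\gamma(S)$ with probability at least $1-2hLp=1/3$. They are therefore consistent, and so is $G_L(Y)$.

(b) The random subsets of $Y$ and of $Y\setminus\{i\}$ can be coupled to agree with probability at least $1-p$. So $\Pr[u\notin\gamma(S)]$ changes by at most $p$.

(c) This is the sampling argument of \cite{gw}. For $i\in Y$, let $\mu_i=\Pr[U_i\not\subseteq\gamma(S)]$. This event forces $i\notin S$, so $\mu_i\le\Pr[U_i\not\subseteq\gamma(S\setminus\{i\})]$. The event $i\in S$ is independent of $S\setminus\{i\}$, so \eqref{eq:basis} gives $p\mu_i\le\Pr[i\in B(S)]$. Summing over $i$ gives $\sum_{i\in Y}\mu_i\le r/p$. If $\mu_i\le Lp$, then $U_i\subseteq G_0(Y)$. The number of other members is at most $r/(Lp^2)=9rh^2L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explainer}]
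We analyze Algorithm~\ref{alg:explain}, and then introduce weights. Taking $Y$ of size $\OPT$ shows that $q\ge0$. By Lemma~\ref{lem:chain}, it also shows that some label has $q(a)\ge L/H$. This label alone has weight $e^{\epsilon q(a)/12}\ge4K/\delta$.

\emph{Sensitivity.} Let two datasets differ at $i$, with scores $q,q'$ and optima $\OPT,\OPT'$. Let $Y$ attain $q(a)$. Then $Y\setminus\{i\}$ is a group in both datasets, with the same chain in both. Its count for $a$ is at least $n_{G(Y)}(a)-2$, by Lemmas~\ref{lem:chain} and~\ref{lem:vote}(b). Its size is at least $|Y|-1$, and $\OPT'\le\OPT+1$. Hence $q'(a)\ge q(a)-6$.

\emph{Support.} Let $q(a)>0$ be attained by $Y$. Let $Y^+$ be the set of all individuals served by $\gamma(Y)$. This is a group containing $Y$, so $|Y^+\setminus Y|\le\OPT-|Y|$. Adding its extra members one at a time,
\[
n_{G(Y^+)}(a)\ge n_{G(Y)}(a)-2(\OPT-|Y|)>0 .
\]
Now $Y^+$ is determined by $B(Y)$, for which there are at most $(N+1)^r$ choices. Each chain has at most $H$ labels. So at most $K$ labels have positive score, and Lemma~\ref{lem:select} shows that the algorithm is $(\epsilon,\delta)$-DP.

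\emph{Utility.} The selected label $a$ has $q(a)>0$, attained by some $Y$. Since $n_{G(Y)}(a)\le L+1$, we get $\OPT-|Y|\le L/2$. Since $n_{G(Y)}(a)>0$, the output contains $c(G_j(Y))\supseteq G_0(Y)$ for some $j$. By Lemma~\ref{lem:vote}(c), it serves at least $\OPT-10(r+1)h^2L$ individuals.

\emph{Weights.} Replace individual $i$ by $m$ unit-weight records. Of these, $\lfloor mw_i\rfloor$ hold $U_i$ and the rest hold $\emptyset$. Thus $N=m^2$. For every $g$, the fraction of unserved records lies between $\cL(g,\cX)-1/m$ and $\cL(g,\cX)$.

Run Algorithm~\ref{alg:explain} with parameters $(\epsilon/m,\delta/(3m))$. One individual affects $m$ records, so the result is $(\epsilon,\delta)$-DP by group privacy. With these parameters, $L=O(2^r(r+1)m\epsilon^{-1}\log(m/\delta))$. Finally,
\[
\cE(g,\cX)\le\frac1m+\frac{10(r+1)h^2L}{m^2},
\]
which is the stated bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pac}]
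Let $u\sim D$ be independent of $\cX$, and let $\cX^{(i)}$ be $\cX$ with its $i$th fact replaced by $u$. Privacy gives
\[
\Pr[u\notin M(\cX)]\le e^\epsilon\Pr[u\notin M(\cX^{(i)})]+\delta .
\]
Averaged over $i$, the probability on the right is the expected empirical loss. By Theorem~\ref{thm:explainer}, this is at most $\inf_{g^*}D(\cU\setminus g^*)+\beta_m$. The excess error can be made arbitrarily small by running the explainer with smaller $\epsilon$ and $\delta$, and taking $m$ large.

For a class of functions, let $\cG$ consist of their graphs. An auditor who walks down a conflict tree shows that the rank is at most the query bound. Also, every consistent set $F$ lies in a member of $\cG$. To see this, answer the learner's queries with counterexamples from $F$ for as long as possible. Every finite history agrees with some target in the class, so the process stops, and the last query contains $F$.
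\end{proof}

\section{Proof of Theorem~\ref{thm:wrapper}}\label{app:wrapper}

\begin{proof}
The sets \eqref{eq:wrapchain} increase with $j$. Take any $h$ facts of $G_L(\cT)$, with witnesses $R_1,\dots,R_h$. Their union $R'$ has size at most $hL=\lambda$, so all $h$ facts lie in $A(\cT_{-R'})$. Hence $G_L(\cT)$ is consistent, and $G(\cT)$ is a chain.

Let $\cT$ and $\cT'$ differ at $i$, and let $u\in G_j(\cT)$ have witness $R$, where $j<L$. For $R'\supseteq R\cup\{i\}$ we have $\cT'_{-R'}=\cT_{-R'}$. So $R\cup\{i\}$ witnesses that $u\in G_{j+1}(\cT')$. By symmetry the two chains are interleaved. By Lemma~\ref{lem:chain}, the scores have sensitivity $2$, and at most $H$ of them are positive.

Suppose that exactly $s\le H$ scores are positive. They sum to $L+1$. Put $x=H/s\ge1$ and $y=\epsilon L/(4H)\ge\ln(4/\delta)\ge1$. By convexity, and because $e^{(x-1)y}\ge x$,
\[
\sum_{a:\,q(a)>0}e^{\epsilon q(a)/4}\ \ge\ s\,e^{\epsilon L/(4s)}\ =\ H\,\frac{e^{xy}}{x}\ \ge\ He^{y}\ \ge\ \frac{4H}{\delta}.
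\]
Lemma~\ref{lem:select}, with $K=H$, gives privacy.

The output contains $c(G_j(\cT))$ for some $j$. This set contains $G_0(\cT)=\core_\lambda(A,\cT)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:exp}}\label{app:exp}

\begin{proof}
Let $\rho=2^{r-1}-1\ge1$ and $t=\lfloor\epsilon^{-1}\ln(1+\epsilon/(2\delta))\rfloor$. We may assume that $t\ge1$. Fix an integer $d>6(1+e^{t\epsilon})$. Finite $d$-regular graphs of arbitrarily large girth exist \cite{es}. Take one of girth greater than $6\rho$, with edge set $E$, and fix a vertex $o$.

\emph{The cover.} To each walk from $o$, associate the vector in $\mathbb F_2^E$ that records the parity of the number of times it uses each edge. Let $V$ be the set of these vectors. A vector $x\in V$ determines the endpoint $\pi(x)$ of the walk, because the odd-degree vertices of the edge set $x$ form the set $\{o\}\triangle\{\pi(x)\}$. Join $x$ to $x+e$ for each edge $e$ at $\pi(x)$.

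This makes $V$ a finite connected $d$-regular graph. The map $\pi$ sends the neighbors of $x$ bijectively to those of $\pi(x)$. A cycle in $V$ therefore projects to a non-backtracking closed walk, so $V$ also has girth greater than $6\rho$. We need three properties of its distance.

\begin{enumerate}
\item[(P1)] \emph{If $x,y\in V$ differ in at most $\rho$ coordinates, then $\dist(x,y)\le\rho$.} The edge set $x+y$ is too small to contain a cycle, and its odd-degree vertices are $\{\pi(x)\}\triangle\{\pi(y)\}$. A forest with at most two odd-degree vertices is empty or a path between them. Walking along this path from $\pi(x)$ turns $x$ into $y$.

\item[(P2)] \emph{Let $a,b,x$ be pairwise within distance $2\rho$, and put $D=\dist(a,b)$. Let $w$ be at distance $\lfloor D/2\rfloor$ from $a$ on a shortest path to $b$. Then}
\[
\max\{\dist(x,a),\dist(x,b)\}\ge\dist(x,w)+\lfloor D/2\rfloor .
\]
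Indeed, this path and shortest paths from $x$ to $a$ and to $b$ have at most $6\rho$ edges in total, so they form a tree. Hence $w$ lies on one of the two paths from $x$.

\item[(P3)] \emph{If $\dist(w,x)\le\rho+1$, then at most one neighbor $x'$ of $x$ has $\dist(w,x')\le\dist(w,x)$.} Shortest paths from $w$ to two such neighbors would avoid $x$, and would give a cycle of length at most $2\rho+4\le6\rho$.
\end{enumerate}

\emph{The language.} The facts are the vertices of $V$, and the explanations are the balls of radius $\rho$. Let $F$ be a nonempty set of diameter $D\le2\rho$. Choose $a,b\in F$ at distance $D$, and let $w(F)$ be the vertex $w$ of (P2). Every $x\in F$ has $\dist(x,w(F))\le\lceil D/2\rceil\le\rho$. So a set is consistent exactly when its diameter is at most $2\rho$. Thus $h\le2$.

To bound the rank, walk down any tree compatible with $\emptyset$. Take the first edge arbitrarily. Afterwards, with $F$ the set of facts seen so far, take a fact outside the ball of radius $\rho$ around $w(F)$. One exists, since no ball contains a conflict. By (P2), the diameter grows from $D$ to at least $\rho+1+\lfloor D/2\rfloor$. So the positive integer $2\rho+1-D$ is at least halved. After the first edge it equals $2^r-1$, so at most $r-1$ further edges follow. The rank is at most $r$.

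\emph{The pipeline.} There are $m=t|E|$ individuals, each holding one bit. For $x\in V$, let $\cT(x)$ be the dataset in which each coordinate of $x$ is held by $t$ individuals. Given a dataset, the pipeline picks some $y\in V$ such that $\cT(y)$ agrees with all non-blank records, and returns the ball around $y$. If there is no such $y$, it returns an arbitrary ball.

Suppose that $\lambda<t2^{r-1}=t(\rho+1)$. Then $\lambda$ deletions from $\cT(x)$ erase all copies of at most $\rho$ coordinates. By (P1), the returned ball contains $x$. Hence $x\in\core_\lambda(A,\cT(x))$.

\emph{No private wrapper.} Suppose that an $(\epsilon,\delta)$-DP wrapper with budget $\lambda$ exists. Let $W(x)$ be a center, chosen by a fixed rule, of the ball it outputs on $\cT(x)$. Draw $x\in V$ uniformly, and let $x'$ be a uniform neighbor of $x$. By regularity, $x$ is also a uniform neighbor of $x'$. Define
\[
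S(x,x')=\{w:\ \dist(w,x)\le\rho\ \text{ and }\ \dist(w,x')>\dist(w,x)\}.
\]
With probability at least $2/3$ we have $\dist(W(x),x)\le\rho$. So (P3), applied at $x$, gives
\[
\Pr[W(x)\in S(x,x')]\ge2/3-1/d .
\]
Applied at $x'$, it gives $\Pr[W(x')\in S(x,x')]\le1/d$.

The datasets $\cT(x)$ and $\cT(x')$ differ in $t$ records. By group privacy and the choice of $t$,
\[
\frac23-\frac1d\ \le\ \frac{e^{t\epsilon}}{d}+\delta\,\frac{e^{t\epsilon}-1}{e^\epsilon-1}\ \le\ \frac{e^{t\epsilon}}{d}+\frac12 .
\]
This contradicts the choice of $d$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We use a form of the interior point lower bound \cite{bnsv} that holds for all $\epsilon$. Its proof follows the Ramsey method of \cite{albmm}.

\begin{lemma}\label{lem:ipp}
For all $m$, $\epsilon$ and $\eta>0$ there is an $N$ with the following property. Every $(\epsilon,\delta)$-DP mechanism $Q:[N]^m\to\{0,\dots,N\}$ has an input $J=(j_1<\dots<j_m)$ with $\Pr[j_1\le Q(J)\le j_m]\le m\delta+\eta$.
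\end{lemma}
\begin{proof}
Fix $\theta>0$. For a set $Z=\{z_0<\dots<z_m\}\subseteq[N]$, let $p_i(Z)=\Pr[Q(Z\setminus\{z_i\})\le z_i]$, where inputs are listed in increasing order. Color $Z$ by $(\lfloor p_i(Z)/\theta\rfloor)_{i=0}^m$. For large $N$, Ramsey's theorem gives a set $I$ of size $m+3$ whose $(m+1)$-subsets all have the same color. So there are numbers $a_0,\dots,a_m$ such that
\[
\big|\Pr[Q(J)\le z]-a_i\big|\le\theta
\]
whenever $J\subseteq I$, $z\in I\setminus J$, and exactly $i$ elements of $J$ lie below $z$.

Fix $i\in[m]$. Write $I=J\cup\{z,z',j'\}$, where $z<j_i<z'<j'$ are consecutive in $I$. Let $J'$ be the neighbor of $J$ with $j'$ in place of $j_i$. The event $z<Q\le z'$ has probability at least $a_i-a_{i-1}-2\theta$ on $J$, and at most $2\theta$ on $J'$. Hence $a_i-a_{i-1}\le\delta+2\theta(1+e^\epsilon)$.

Finally, take $J\subseteq I$ avoiding the least and greatest elements of $I$. Then
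\[
\Pr[j_1\le Q(J)\le j_m]\le a_m-a_0+2\theta\le m\delta+2\theta\big(1+m(1+e^\epsilon)\big),
\]
and it suffices to choose $\theta$ small.
\end{proof}

\begin{lemma}\label{lem:sequence}
Suppose that $r=\infty$. For all $N$ and $\eta>0$, there is a finite random process whose $j$th stage produces a finite consistent set $V_j$, with $V_1\subseteq\dots\subseteq V_N$, such that for every consistent set $g$ and every $j<N$,
\[
\Pr[V_{j+1}\subseteq g\mid\text{the first $j$ stages}]\le\eta .
\]
\end{lemma}
\begin{proof}
Suppose first that $h=\infty$. Take an integer $b\ge1/\eta$, a minimal conflict $C$ of size at least $b^N$, and a subset $Z_0\subseteq C$ of size $b^N$. At stage $j$, split $Z_{j-1}$ into $b$ equal parts, let $Z_j$ be a uniformly random part, and put $V_j=C\setminus Z_j$. This is a proper subset of $C$, so it is consistent. The set $g$ misses some $u\in C$. Then $V_{j+1}\subseteq g$ forces $u\in Z_{j+1}$, which has conditional probability at most $1/b$.

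Suppose now that $h<\infty$. Take $b\ge1$ with $(1-1/h)^b\le\eta$, and a tree of depth $bN$ compatible with $\emptyset$. Prune it so that each conflict is minimal. Walk down it at random, taking $b$ steps per stage, and let $V_j$ be the set of facts seen in the first $j$ stages. At each node $g$ misses one of at most $h$ facts, which gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Since $\eta$ is arbitrary, it suffices to prove the bounds with $2\eta$ in place of $\eta$. Let $M$ be the mechanism, and take $N$ from Lemma~\ref{lem:ipp}.

(a) Define $Q(J)$ as follows. Run the process of Lemma~\ref{lem:sequence}, compute $g=M(V_{j_1},\dots,V_{j_m})$, and return the largest $j$ with $V_j\subseteq g$, or $0$ if there is none. For each outcome of the process this is $(\epsilon,\delta)$-DP, so $Q$ is too. Take $J$ from Lemma~\ref{lem:ipp}.

If $g$ serves anyone, then $Q(J)\ge j_1$. Given the first $j_m$ stages, $g$ is independent of the later ones, so $\Pr[Q(J)>j_m]\le\eta$. Hence $g$ serves someone with probability at most $m\delta+2\eta$. This bound then holds for some fixed outcome of the process. The optimal loss is $0$, since $V_N$ is consistent.

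(b) Let $m=\lambda+1$, and let each record be a finite set of facts. The pipeline returns an explanation containing all non-blank records, whenever one exists. On the dataset from (a), some record survives any $\lambda$ deletions, so the core contains $V_{j_1}$. An output containing the core therefore serves an individual, and (a) applies.

(c) Choose $b$ with $Ne^{-b/(8k^2)}\le\eta$. Walk at random down a compatible tree of depth $bN$ whose conflicts have size at most $k$. Cut the resulting sequence of facts into $N$ blocks of length $b$. Given $J$, let individual $i$ hold the fact at an independent uniform position of block $j_i$, with weight one. Let $g$ be the output of $M$. Call a block \emph{good} if $g$ misses the facts at no more than $b/(2k)$ of its positions. Let $Q(J)$ be the index of the last good block, or $0$ if there is none. As before, $Q$ is $(\epsilon,\delta)$-DP, and we take $J$ from Lemma~\ref{lem:ipp}.

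After block $j_m$, each step is missed by $g$ with conditional probability at least $1/k$. Azuma's inequality and a union bound over blocks give $\Pr[Q(J)>j_m]\le\eta$. Thus
\begin{equation}\label{eq:upperQ}
\Pr[Q(J)\ge j_1]\le m\delta+2\eta .
\end{equation}

Let $\beta$ be the expected loss. Some individual $i$ is unserved with probability at most $\beta$. Let $u$ be the fact at a fresh uniform position of block $j_i$. Replacing the record of $i$ by $u$ preserves the distribution of the dataset, so privacy gives $\Pr[u\notin g]\le e^\epsilon\beta+\delta$. By Markov's inequality, block $j_i$ is good with probability at least $1-2k(e^\epsilon\beta+\delta)$. Comparing with \eqref{eq:upperQ},
\[
\beta\ge e^{-\epsilon}\Big(\frac{1-m\delta-2\eta}{2k}-\delta\Big).
\]
Some fixed dataset has expected loss at least $\beta$. Its facts lie on one path of the tree, so its optimal loss is $0$.
\end{proof}

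\section{Proof of Corollary~\ref{cor:linear}}\label{app:linear}

\begin{proof}
A linear classifier predicts $+1$ exactly where some affine function is nonnegative. Let $P_+$ and $P_-$ be the interiors of the two classes of $f$. Their union is dense in $\Omega$.

Suppose first that no point of either set lies on a segment with both ends in the other. Let $x$ lie on a segment with ends in $P_+$. Small translates of the segment show that a neighborhood of $x$ avoids $P_-$. By density, $x\in\overline{P_+}$. It follows that $\overline{P_+}$ is convex, and likewise $\overline{P_-}$. Their interiors are disjoint, because $P_+$ and $P_-$ are disjoint open sets. So either one of them is empty or a hyperplane separates them. In both cases $f$ agrees with a linear classifier on $P_+\cup P_-$.

Otherwise, some point of one set lies between two points of the other. Linear separability of finite sets is symmetric in the two labels. So we may assume that $b\in P_+$, and that $b-sv$ and $b+s'v$ lie in $P_-$, for some $v\ne0$ and $s,s'>0$. Choose a vector $v'$ not parallel to $v$. For all $t$ in a small open interval around $0$, the points
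\[
a_t=b-s(v+tv')\qquad\text{and}\qquad a'_t=b+s'(v+tv')
\]
lie in $P_-$. Identify each point with its fact. The set $\{a_t,b,a'_t\}$ is a conflict, since the negative region of a linear classifier is convex.

On the other hand, for every $\theta$ the set
\[
\{b\}\cup\{a_t:t<\theta\}\cup\{a'_t:t>\theta\}
\]
is consistent. Take a linear functional $\xi$ with $\xi(v)=\theta$ and $\xi(v')=-1$. Then $x\mapsto\xi(x-b)$ vanishes at $b$ and is negative at all the other points.

Now build a tree whose nodes hold open intervals, starting from the interval above. At a node with interval $I$ and midpoint $t$, place the conflict $\{a_t,b,a'_t\}$. After $a_t$ continue with $I\cap(t,\infty)$, after $a'_t$ with $I\cap(-\infty,t)$, and after $b$ with $I$. Any $\theta$ in the interval at a leaf shows that the path to that leaf is consistent. This gives compatible trees of every depth, with conflicts of size $3$.
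\end{proof}

\end{document}
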